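# Conjugate Gradient Methods with Bounded Steps and Bounded Nonnegative Momentum Have Optimal Exponent 3/2 for Smooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how fast $N$ conjugate gradient iterations can be on convex functions with an $L$-Lipschitz gradient, in unrestricted dimension, when the conjugate parameters and steplengths are chosen in the best possible way. We impose three conditions. The parameters are nonnegative, the steplengths are at most $\sqrt N/L$, and the weight of a gradient in any later step is at most a fixed multiple $C\ge2$ of its first weight. For every $\epsilon>0$ and large $N$, we construct one function on which every such choice leaves an error of at least $LR^2N^{-3/2-\epsilon}$, where $R$ is the initial distance to a minimizer. The bound covers adaptive and randomized rules alike. Conversely, on every function some such choice attains $O(LR^2N^{-3/2})$. Under these conditions, therefore, the best exponent is exactly $3/2$.**

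***Index Terms*—unconstrained optimization, conjugate gradient method, line search, convergence rate, lower bound.**

## I. Introduction

Conjugate gradient methods store only a few vectors, which makes them a standard tool for the large-scale problem

$$\min f(x),\quad x\in\mathbb R^n.\tag{1}$$

In this paper $f$ is convex and has a minimizer $x^*$, and its gradient $h(x)$ is $L$-Lipschitz. We write $f^*=f(x^*)$, $h_k=h(x_k)$ and $R=\|x_1-x^*\|$. The iterates are

$$x_{k+1}=x_k+\alpha_kt_k,\tag{2}$$

$$t_1=-h_1,\qquad t_k=-h_k+\beta_kt_{k-1}\quad(k\ge2).\tag{3}$$

The steplength $\alpha_k$ usually comes from a Wolfe line search or a variant such as the MWWP search [1]. Classical choices of $\beta_k$ include [2], [3], [4]

$$\beta_k^{FR}=\frac{\|h_k\|^2}{\|h_{k-1}\|^2},\quad \beta_k^{DY}=\frac{\|h_k\|^2}{t_{k-1}^T(h_k-h_{k-1})},\quad \beta_k^{PRP}=\frac{h_k^T(h_k-h_{k-1})}{\|h_{k-1}\|^2}.$$

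In [5], Fang et al. combined a hybrid parameter with the MWWP search and obtained global convergence from the inequality $0\le\beta_k\le h_k^Tt_k/h_{k-1}^Tt_{k-1}$. Like many related papers, [5] looks for a formula and a line search that are both reliable and fast. This raises the question of how much any such pair can achieve. Steepest descent has error $O(LR^2/N)$ after $N$ steps. Nesterov's method [6], which is not of the form (2)–(3), has the optimal error $O(LR^2/N^2)$.

In [7], Das Gupta et al. gave examples on which FR and PRP with exact line search do no better than steepest descent. Goujaud et al. [8] ruled out acceleration of the heavy-ball method, that is, of (2)–(3) with constant coefficients.

In [9], Ma and Zhang proved a lower bound for variable coefficients that are fixed in advance. Their objective is built for the given schedule, so the bound does not apply to line searches or to randomization.

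In [10], He and Zhang showed that randomized coefficients attain $O(N^{-3/2})$. To our knowledge, the only published lower bound valid for arbitrary adaptive coefficients is the general one of order $N^{-2}$.

In this paper, we fix $C\ge2$ and call a sequence of coefficients *admissible* if

$$\beta_k\ge0,\qquad 0<\alpha_k\le\frac{\sqrt N}{L},\qquad \alpha_k\beta_k\beta_{k-1}\cdots\beta_{j+1}\le C\alpha_j\quad(j<k\le N).\tag{4}$$

The last product is the weight of $-h_j$ in the step $x_{k+1}-x_k$. Restarts are allowed. The last condition holds in the following cases:

- the heavy-ball method has momentum factors in $[0,1]$;
- $\beta_k\in[0,1]$ and the steplengths lie within a factor $C$ of each other;
- the inequality of [5] holds and $\alpha_k|h_k^Tt_k|\le C\alpha_j|h_j^Tt_j|$ for $j<k$.

The Wolfe conditions alone do not imply (4). We prove that

$$\sup_{n,\,f,\,x_1}\ \inf_{\text{admissible}}\ \min_{k\le N+1}\frac{f(x_k)-f^*}{LR^2}=N^{-3/2+o(1)}.\tag{5}$$

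The main result is the lower bound. The coefficients in (5) are chosen after $f$, so the bound applies to every run satisfying (4), whatever formula, line search or random choices produced it. The exponent of the upper bound and the idea of varying the steps at random are due to [10]. We give a separate proof because we need a sequence satisfying (4).

The rest of the paper is arranged as follows. Sect. II gives an admissible algorithm and its energy property. Sect. III establishes its convergence rate. Sect. IV constructs the test function and proves the lower bound. Sect. V concludes.

## II. Algorithm and its property

If all $\beta_k$ are positive, put $a_1=1$, $a_k=a_{k-1}/\beta_k$, $\tau_k=\alpha_k/a_k$ and $v_k=a_kt_k$. Then (2)–(3) become

$$v_k=v_{k-1}-a_kh_k,\qquad x_{k+1}=x_k+\tau_kv_k,\qquad v_0=0.\tag{6}$$

The weight of $-h_j$ in step $k$ is $a_j\tau_k$, so the last condition of (4) reads $\tau_k\le C\tau_j$. Multiplying all $a_k$ by a constant and dividing all $\tau_k$ by it does not change the iterates.

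In this section and the next, we normalize $L=1$ and $f^*=0$, so that $\|h\|^2\le2f$. Define the energy $E(x,v)=f(x)+\|v\|^2/2$ and the leapfrog map $\Psi_\tau(x,v)=(x^+,v^+)$ by

$$x^+=x+\tau v-\tfrac{\tau^2}{2}h(x),\qquad v^+=v-\tfrac\tau2\big(h(x)+h(x^+)\big).$$

The following algorithm serves to prove that good coefficients exist. It is not meant as a practical code. Restarting frictionless dynamics is a known device; see [11].

**Algorithm LF**

Initialization. Take a small absolute constant $c>0$ and let $k:=1$.

Step 1. Put $e=f(x_k)$. If $e=0$, stop. Otherwise put $\ell=c(e/R^2)^{1/6}$ and $\hat v_k=0$.

Step 2. Choose $\tau_k\in[\ell,2\ell]$ satisfying (7) below at $Z=(x_k,\hat v_k)$.

Step 3. Let $(x_{k+1},\hat v_{k+1})=\Psi_{\tau_k}(x_k,\hat v_k)$ and $k:=k+1$.

Step 4. If $f(x_k)\le0.9e$, go to Step 1. Otherwise go to Step 2.

We call the iterations between two visits to Step 1 a *phase*.

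**Lemma 2.1:** Algorithm LF has the form (2)–(3) with admissible coefficients.

*Proof.* Within a phase, (6) holds with $v_k=\hat v_k-\tau_kh_k/2$ and $a_k=(\tau_{k-1}+\tau_k)/2$, where $\tau_{k-1}$ is read as $0$ at the first step. Hence $\alpha_k\le4\ell^2\le1$ and $\tau_k\le2\tau_j$. Each new phase starts with $\beta_k=0$. ∎

**Lemma 2.2:** There are absolute constants $\ell_0,C_0>0$ with the following property. For $\ell\le\ell_0$ there is a function $\psi$ with $|\psi|\le C_0\ell^2E$ such that, for every $Z=(x,v)$, some $\tau\in[\ell,2\ell]$ satisfies

$$(E+\psi)(\Psi_\tau Z)\le(E+\psi)(Z)+C_0\ell^4E(Z).\tag{7}$$

*Proof.* Let $Z(s)=(x(s),v(s))$ solve $\dot x=v$, $\dot v=-h(x)$ with $Z(0)=Z$. Write $h(s)=h(x(s))$ and $E=E(Z)$. The energy is conserved, so $\|v\|$, $\|h\|$ and the Lipschitz constant of $h(s)$ are at most $\sqrt{2E}$. Put $p(s)=v(s)^Th(s)$ and $q(s)=\|h(s)\|^2$.

Let $m_\tau$ be Lebesgue measure on $[0,\tau]$ minus $\frac\tau2(\delta_0+\delta_\tau)$. It annihilates affine functions. The difference $(\delta x,\delta v)=\Psi_\tau Z-Z(\tau)$ satisfies

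$$\delta x=\int_0^\tau(\tau-s)(h(s)-h(0))\,ds=O(\ell^3\sqrt E),$$

$$\delta v=\int h\,dm_\tau+O(\ell^4\sqrt E)=O(\ell^2\sqrt E).$$

Therefore $E(\Psi_\tau Z)-E=h(\tau)^T\delta x+v(\tau)^T\delta v+O(\ell^4E)$. For $r,s\in[0,\tau]$ we have

$$h(r)^Th(s)=\tfrac12(q(r)+q(s))+O(\ell^2E),\qquad v(\tau)^Th(s)=p(s)-\int_s^\tau h(r)^Th(s)\,dr.$$

Substituting these relations gives

$$E(\Psi_\tau Z)-E=\int p\,dm_\tau+\int q\,dn_\tau+O(\ell^4E).\tag{8}$$

Here $n_\tau$ is a signed measure on $[0,\tau]$ of variation $O(\ell^2)$. Its total mass is $-\int(\tau-s)\,dm_\tau=0$.

Let $\tau$ have the uniform law $\pi$ on $[\ell,2\ell]$, and let $\bar m,\bar n$ be the means of $m_\tau,n_\tau$. By the renewal theorem with exponential rate [12, Sect. VII.2],

$$U=\sum_{j\ge0}\pi^{*j}=\frac{2}{3\ell}\,ds\big|_{[0,\infty)}+U',\qquad\int e^{c_0s/\ell}\,d|U'|=O(1),$$

for an absolute constant $c_0>0$. Put $\mu=U*\bar m$ and $\nu=U*\bar n$. Since $\bar m$ and $\bar n$ have mass zero, the integrals of $e^{c_0s/\ell}$ against $|\mu|$ and $|\nu|$ are $O(\ell)$ and $O(\ell^2)$. Since $\bar m$ also has first moment zero, $\mu$ has mass zero. Define

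$$\psi(Z)=\int p\,d\mu+\int q\,d\nu.$$

From $|p(s)-p(0)|=O(sE)$ we get $|\psi|=O(\ell^2E)$. From $\mu-\pi*\mu=\bar m$ and $\nu-\pi*\nu=\bar n$ we get

$$\mathbb E\,\psi(Z(\tau))=\psi(Z)-\int p\,d\bar m-\int q\,d\bar n.\tag{9}$$

It remains to replace $Z(\tau)$ by $\Psi_\tau Z$ in (9). By Gronwall's inequality, the trajectories issued from these two points differ in position at time $s$ by $O((\ell^3+\ell^2s)e^s\sqrt E)$. Hence their functions $q$ differ by $O((\ell^3+\ell^2s)(1+s)e^sE)$. Their functions $p$ differ by the constant $\delta v^Th(\tau)$ plus a term of that same order. The measure $\mu$ annihilates the constant, so $\psi(\Psi_\tau Z)-\psi(Z(\tau))=O(\ell^4E)$.

Together with (8) and (9), this shows that (7) holds on average over $\tau$, and hence for some $\tau$. ∎

## III. Global Convergence of Algorithm

We use the assumptions of Sect. I.

**H 3.1:** The function $f$ is convex and has a minimizer $x^*$.

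**H 3.2:** The gradient of $f$ is $L$-Lipschitz on $\mathbb R^n$.

**Theorem 3.1:** Suppose that (H 3.1) and (H 3.2) hold. For every $N$ there is an admissible sequence with $\min_{k\le N+1}f(x_k)-f^*\le C_1LR^2N^{-3/2}$, where $C_1$ is an absolute constant.

*Proof.* Consider a phase of Algorithm LF that starts within distance $R$ of $x^*$, and number its steps from $1$. Note that $e\le R^2/2$ and $c^3\ell^{-4}=R/(\ell\sqrt e)\ge1$. For small $c$, Lemma 2.2 gives $E(x_k,\hat v_k)\le1.05e$ for all $k\le3c^3\ell^{-4}$ in the phase.

For such $k$, as long as $f(x_k)>0.9e$, we have $\|\hat v_k\|^2\le0.3e$ and so $\|v_k\|^2\le0.4e$. Put $D_k=\|x_k-x^*\|^2/2$ and $\Delta_k=(D_{k+1}-D_k)/\tau_k$, with $\Delta_0=0$. By (6) and convexity,

$$\Delta_k-\Delta_{k-1}=\tfrac{\tau_{k-1}}2\|v_{k-1}\|^2+\tfrac{\tau_k}2\|v_k\|^2-a_kh_k^T(x_k-x^*)\le-\tfrac12a_ke.$$

Thus $\Delta_k\le-ek\ell/4$ and $D_{k+1}\le D_1-e\ell^2k^2/8$. This forces $k\le2c^3\ell^{-4}$.

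The phase therefore ends after $O((R^2/e)^{2/3})$ steps, at a point no farther from $x^*$. The values $e$ decrease geometrically from phase to phase. Hence an error $e'$ is reached in $O((R^2/e')^{2/3})$ steps in total. Lemma 2.1 completes the proof. ∎

## IV. Test Functions and Lower Bound

Fix $0<\epsilon\le1/100$ and let $N$ be large. Implied constants may depend on $C$ and $\epsilon$. By scaling we take $L=5$. Until the final proof, we assume that all $\beta_k$ are positive and use the form (6). Put

$$\omega=N^{-\epsilon},\qquad K=\omega^{-12},\qquad S=\sum_{j\le k\le N}a_j\tau_k\le CN^{5/2},\qquad S_0=4CKN^{3/2}.$$

A sequence with $S\le S_0$ moves too slowly on a nearly linear function. We call the other sequences *fast* and build a random function on which each fast sequence becomes unstable.

The mechanism is as follows. The function contains oscillators and small random ripples. When two iterates never meet the same ripple, the ripples act as independent noise and increase the angular momentum of the oscillators. A larger angular momentum keeps the iterates farther apart, which allows larger ripples. Auxiliary variables record the noise received so far and switch on the larger ripples when this is safe.

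### A. Two properties of the coefficients

**Lemma 4.1:** Every fast admissible sequence can be rescaled so that there is an interval $I$ of steps with the following properties.

(i) $1\le\tau_k\le2C$ on $I$, and $A=\sum_Ia_k$ satisfies $K\sqrt{|I|}\le A\le N^{3/2}$.

(ii) $I$ splits into $Q=\lfloor1/\omega\rfloor$ consecutive parts of length at least $|I|/(2Q)$. At least $N^{\epsilon^2/2}$ of them are *heavy*, meaning that they contain a step with $a_k\ge1/N$ and satisfy $\sum a_k^2\ge A^2/(8Q|I|)$.

*Proof.* Let $W_m$ be the interval of steps $k$ with $2^{-m-1}<\min_{j\le k}\tau_j/\tau_1\le2^{-m}$. On $W_m$ we have $2^{-m-1}<\tau_k/\tau_1\le C2^{-m}$. So the rescaled coefficients $\tau_12^{-m-1}a_k$ correspond to values of $\tau_k$ in $[1,2C]$.

If these rescaled coefficients had sum at most $K\sqrt N$ on every $W_m$, a geometric series would give $\sum_{j\le k}a_j\tau_k\le4CK\sqrt N$ for each $k$. Then $S\le S_0$. Hence the sum is larger on some $W_m$, and we use its scaling.

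Let $I\subset W_m$ be a shortest nonempty interval with $A\ge K\sqrt N(|I|/N)^\epsilon$. Since $a_k\le\alpha_k\le\sqrt N$ on $I$, we obtain (i) and $|I|\ge K\omega\ge Q$.

Split $I$ into $Q$ parts with lengths between $|I|/(2Q)$ and $2|I|/Q$. By minimality, each part has sum at most $(2/Q)^\epsilon A$. The parts with sum at least $A/(2Q)$ carry at least half of $A$, so there are at least $\frac12(Q/2)^\epsilon$ of them. Each contains a step with $a_k\ge A/(4|I|)\ge1/N$, and the Cauchy–Schwarz inequality gives the bound on $\sum a_k^2$. ∎

For $j<k$ in $I$, let $G_\lambda(k,j)$ be the value $u_k$ produced by

$$u_j=0,\quad v_j=1,\qquad u_{l+1}=u_l+\tau_lv_l,\qquad v_l=v_{l-1}-\lambda a_lu_l\quad(l>j).$$

The next estimate uses an argument familiar from the theory of random operators [13].

**Lemma 4.2:** If $\lambda$ is uniform on $[1/2,1]$ and $0<s<1$, then $\mathbb P(|G_\lambda(k,j)|\le s)\le32s$.

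*Proof.* If $k=j+1$, then $G_\lambda=\tau_j\ge1$. Otherwise let $\mathcal L$ be the positive definite matrix of the form $\sum_{l=j}^{k-1}(u_{l+1}-u_l)^2/\tau_l$ with $u_j=u_k=0$. Let $M=\operatorname{diag}(a_{j+1},\dots,a_{k-1})$, $b_1=e_{j+1}/\tau_j$ and $b_2=e_{k-1}/\tau_{k-1}$, where the $e_l$ are coordinate vectors. The recursion gives

$$\frac1{G_\lambda}=b_1^T(\mathcal L-\lambda M)^{-1}b_2=\frac{H_+-H_-}4,\qquad H_\pm=(b_1\pm b_2)^T(\mathcal L-\lambda M)^{-1}(b_1\pm b_2).$$

Since $\mathcal L\succeq b_1b_1^T$ and $\mathcal L\succeq b_2b_2^T$, we have $H_\pm(0)\le4$. Diagonalize $\mathcal L^{-1/2}M\mathcal L^{-1/2}$ and put $\zeta=1/\lambda\in[1,2]$. Each of $H_\pm$ then has the form $\zeta\sum_lc_l/(\zeta-\nu_l)$, with $c_l\ge0$ and $\sum c_l\le4$.

If $|G_\lambda|\le s$, one of these two sums has modulus at least $1/s$. By Boole's identity [14], the set $\{\zeta:|\sum c_l/(\zeta-\nu_l)|\ge1/s\}$ has measure $2s\sum c_l$. So the relevant values of $\zeta$, and hence of $\lambda$, have measure at most $16s$. ∎

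### B. The random test function

Put

$$b=\lceil4/\epsilon\rceil,\quad d=2b+1,\quad D=2b+5,\quad\kappa=(\ln N)^{-b-4},\quad Y=N^3,\quad\Theta=N^{30}.$$

Let $r_0$ be the power of two in $[N^{-60},2N^{-60})$. Let $\rho_r(s)$ equal $0$ for $s\le0$, $s^2/2$ for $0\le s\le r$, and $rs-r^2/2$ for $s\ge r$. Fix smooth functions $\phi,\chi:\mathbb R\to[0,1]$ such that $\phi=1$ on $[-2,2]$, $\phi=0$ outside $(-3,3)$, $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$.

The variables are $X=(y,u,w,z)$. Here $y,z\in\mathbb R$ and $u=(u^1,\dots,u^d)$ with $u^i\in\mathbb R^D$. The vector $w$ has one coordinate for each cell, as defined next.

- A *shell* $\Omega$ consists of a set $P\subset\{1,\dots,d\}$ of size $b+1$ and powers of two $R_i\in[N^{-50},2\Theta]$ for $i\in P$.
- A *level* of $\Omega$ is a power of two $r$ with $r_0\le r\le\omega\min_PR_i$. There are $O(\ln^{b+2}N)$ pairs $(\Omega,r)$.
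- A *cell* of $(\Omega,r)$ is a point $c$ of the lattice $r(dD)^{-1/2}\mathbb Z^{dD}$ with $\|c\|\le3\Theta$ and $|c^i|\ge R_i/2$ for $i\in P$. Cells of different pairs count as different.

We write $w^\Omega$ for the part of $w$ that belongs to $\Omega$.

Draw the following independently:

- $\lambda_1,\dots,\lambda_d$, uniform on $[1/2,1]$, and $\Theta'$, uniform on $[\Theta,2\Theta]$;
- $B$, uniform among the powers of two in $[1,N^2]$;
- $\bar y_1,\bar y_2$, uniform on $N^{-2}\mathbb Z\cap[0,Y/2]$;
- for each $(\Omega,r)$, a Gaussian field $\Xi_{\Omega,r}$ on $\mathbb R^{dD}$.

Each field is white noise convolved with a fixed smooth radial function supported in the unit ball. We normalize it so that its gradient at any point is standard Gaussian. That gradient is independent of the value at the same point.

Define the *gates*

$$g_{\Omega,r_0}=\chi\big(N^2(y-\bar y_2)-1\big)\,\phi(4y/Y),$$

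$$g_{\Omega,r}=\chi\!\left(\frac{\|w^\Omega\|^2}{B^2r^2\big(1+\sum_{i\in P}|u^i|^2/R_i^2\big)}\right)\quad(r>r_0).$$

For a cell $c$ of $(\Omega,r)$ put $p_c=r\,g_{\Omega,r}\,\phi(3\|u-c\|/r)$. Let $u^i_m$ be the $m$th coordinate of $u^i$ in the formula for $F_1$ below; elsewhere, subscripts on $u$ denote steps. Define

$$F_0=\frac{(y-Y)^2}{2Y}+\sum_i\lambda_i\rho_{4\Theta}(|u^i|)+\frac{\|w\|^2}{2B^2}+\rho_1(|z|),$$

$$F_1=\phi\Big(\frac{\|u\|}\Theta\Big)\Big[\sum_{\Omega,r}g_{\Omega,r}\,r^2\,\Xi_{\Omega,r}\Big(\frac ur\Big)-N^{-8}\sum_{m=1}^2\phi\big(N^2(y-\bar y_m)\big)\sum_i\sin(N^4u^i_m)\Big],$$

$$F_2=\sum_c\Big[\rho_r(p_c-w_c)-\frac{p_c^2}2\Big],\qquad F_3=\rho_\Theta\Big(\frac\Theta2+\frac{\rho_\Theta(\|u\|)}\Theta-\Theta'-z\Big).$$

In $F_2$, $r$ is the level of the cell $c$. For $\|u\|\ge\Theta$ we have $F_3=\rho_\Theta(\|u\|-\Theta'-z)$.

Let $\mathcal B$ be the event that all fields and their first two derivatives are bounded by $\ln N$ on the ball of radius $N^{91}$. The Gaussian tail bound for the supremum over a unit ball [15, Thm. 2.1.1] and a union bound give $\mathbb P(\mathcal B)=1-o(1)$. We put $F=F_0+\kappa(F_1+F_2)+F_3$ on $\mathcal B$, and $F=F_0$ otherwise.

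**Lemma 4.3:** The function $F$ is convex with a $5$-Lipschitz gradient, and it attains its minimum $0$ at $X^*=(Y,0,0,0)$. Moreover, $F\ge\rho_1(|z|)$ and $\|\nabla_uF\|=O(\Theta)$.

*Proof.* The functions $F_0$ and $F_3$ are convex, with Hessians bounded almost everywhere by $1$ and $3$.

Consider the scaled variables $(y/\sqrt Y,u,w/B)$. In these variables the Hessian of $F_0$ is at least $1/2$ on the region $\|u\|\le4\Theta$. This region contains the supports of $F_1$ and of all $p_c$. The first and second derivatives of $g_{\Omega,r}$ are $O(1/r)$ and $O(1/r^2)$. Hence the Hessian of $F_1$ is $O(\ln^{b+3}N)$ on $\mathcal B$.

The Hessian of the $c$th term of $F_2$ is the sum of two parts. One is $\rho_r''\,\nabla(p_c-w_c)\nabla(p_c-w_c)^T\succeq0$. The other is $O(1)$ in the scaled variables and vanishes outside the support of $p_c$. Each point lies in $O(\ln^{b+2}N)$ such supports.

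After multiplication by $\kappa$, all indefinite parts are $o(1)$ in the scaled variables. The whole Hessian of $\kappa(F_1+F_2)$ is $o(1)$ in the original variables. This proves convexity and the Lipschitz bound. It also proves that $F-\rho_1(|z|)$ is convex.

The gates, the sine terms and $F_3$ vanish near $X^*$. So $F$ and $F-\rho_1(|z|)$ have value and gradient zero there. Finally, the bound on $\nabla_uF$ follows from $\rho_r'\le r$ and from $r\le2\omega\Theta$ for every level. ∎

### C. Instability of fast sequences

Fix a fast admissible sequence with its interval $I$, and start the iteration at $X_1=0$. Choose steps $k_0<k_1<k_2$ with coefficients $a_k\ge1/N$ in the first three heavy parts.

Let $y_k$ be the iterates on $(y-Y)^2/(2Y)$ alone. The negative gradient stays in $[1/2,1]$, because $0\le y_k\le S\le Y/2$. Hence $y_k$ increases, and $y_{k+1}-y_k\ge1/(2N)$ for $k\ge k_0$ in $I$.

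We say that the draw *matches* the sequence if

$$|\bar y_m-y_{k_m}|\le N^{-2}\quad(m=1,2),\qquad 1\le\frac{B\,\omega^4}{\sqrt{|I|(|I|+A)}}<2.\tag{10}$$

This has probability at least $N^{-11}$.

**Lemma 4.4:** Condition on a matching draw, and run the iteration on $F_0+\kappa(F_1+F_2)$. With probability $1-o(1)$, the event $\mathcal B$ holds and $\|u_k\|>2\Theta$ at some step before the last heavy part.

*Proof.* Write $G_i=G_{\lambda_i}$. By Lemma 4.2 and a union bound, with probability $1-o(1)$ all pairs $j<k$ in $I$ satisfy

$$|G_i(k,j)|>\omega\ \text{ for all but at most } b \text{ indices } i,\qquad|G_i(k,j)|>N^{-3}\ \text{ for all } i.\tag{11}$$

We fix such $\lambda_i$. Let $v^i_k$ be the component of $v_k$ that corresponds to $u^i$. Let $|u\wedge v|$ denote the area spanned by two vectors, and put $J_i(k)=|u_k^i\wedge v_k^i|$. The proof has five parts.

*(i) The start.* By (10), each factor of $F_1$ and $F_2$ that depends on $y$ is locally constant at every $y_k$. So $y_k$ is the true $y$-trajectory. The $m$th sine term acts only at step $k_m$. The gates $g_{\Omega,r_0}$ equal $0$ up to step $k_2$ and $1$ afterwards.

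Thus $w=0$ up to step $k_2$. Each $u^i$ is at rest until step $k_1$. It receives a force $\kappa N^{-4}$ along the first axis at step $k_1$, and along the second axis at step $k_2$. We may assume that $\|u_k\|\le2\Theta$ up to $k_2$, since otherwise we are done. Then (11) gives

$$J_i(k_2)=a_{k_1}a_{k_2}\kappa^2N^{-8}|G_i(k_2,k_1)|\ge N^{-14}.\tag{12}$$

*(ii) Fresh steps.* Call a step $k>k_2$ *fresh* if $\|u_k-u_j\|>2r$ whenever $j<k$ and some gate $g_{\Omega,r}$ is positive at both steps. Let $k^*$ be the first step of $I$ after $k_2$ that is not fresh or has $\|u_k\|>2\Theta$. Put $k^*=\infty$ if there is none. In this part we consider steps $k_2<k<k^*$ in $I$.

The gradient of the $c$th term of $F_2$ is

$$\big(\rho_r'(p_c-w_c)-p_c\big)\nabla p_c-\rho_r'(p_c-w_c)\nabla w_c.$$

Its first summand vanishes if $w_c=0$, and also if $p_c=0$. The derivatives of $F_0$ and $F_1$ with respect to $w_c$ are multiples of $w_c$. By induction, $w_c$ remains zero until the first step with $p_c>0$, and freshness excludes a second such step. So $F_2$ never acts on $u$.

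If that first step is $l$, the velocity of $w_c$ jumps to $\kappa a_lp_c$, with $p_c$ evaluated at step $l$. On $\mathcal B$, the later force on $w_c$ has modulus at most $2|w_c|/B^2$ as long as $w_c\ge0$. Since $A|I|/B^2\le\omega^8$, induction shows that this velocity stays between $\frac12$ and $\frac32$ times its first value. Hence, for $l<k\le k^*$,

$$\tfrac12\kappa a_lp_c\,(k-l)\le w_c(k)\le3C\kappa a_lp_c\,|I|.\tag{13}$$

The gradient with respect to $u^i$ is $\lambda_iu_k^i+\xi_k^i$, where

$$\xi_k=\kappa\sum_{\Omega,r}\big[g_{\Omega,r}\,r\,\nabla\Xi_{\Omega,r}(u_k/r)+r^2\,\Xi_{\Omega,r}(u_k/r)\nabla_ug_{\Omega,r}\big].$$

A field whose gate is zero does not enter the gradient. By freshness, the other fields are evaluated from white noise that has not been used before. Given the past, $\xi_k$ is therefore a centered Gaussian vector. Put $\sigma_k^2=\kappa^2\sum g_{\Omega,r}^2r^2$.

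The vector $\nabla_{u^i}g_{\Omega,r}$ is parallel to $u^i$ and has norm $O(\omega/r)$. If it is nonzero, then $g_{\Omega,r/2}=1$. Consequently, $\xi_k^i$ is the sum of an isotropic Gaussian vector with covariance $\sigma_k^2$ times the identity and an independent one along $u_k^i$ with variance at most $\sigma_k^2$.

*(iii) Two estimates.* From step $k^*$ on, we continue $u$ by the linear recursion, with $\xi_k=0$ and $\sigma_k=0$. This does not change $u_k$ for $k\le k^*$. Put

$$V_i(k)=J_i(k_2)^2+\sum_{k_2<l\le k}a_l^2\sigma_l^2|u_l^i|^2.$$

We claim that, with probability $1-o(1)$, for all $i$ and all $k_2\le j<k$ in $I$,

$$|u_j^i\wedge u_k^i|\ge\omega\,|G_i(k,j)|\,J_i(j),\qquad J_i(j)^2\ge\omega^2V_i(j).\tag{14}$$

For the first inequality, condition on the past up to and including step $j$. Up to a multiple of $u_j^i$, the vector $u_k^i$ equals

$$G_i(k,j)v_j^i-\sum_{j<l<k}G_i(k,l)a_l\xi_l^i.$$

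Project this onto the orthogonal complement of $u_j^i$, which has dimension $2b+4$. The partial sums have conditionally Gaussian increments whose covariances $\Sigma$ satisfy $(b+2)\|\Sigma\|\le\operatorname{tr}\Sigma$. This implies $\operatorname{tr}(\Sigma\nabla^2|x|^{-b})\le0$. By Itô's formula, the norm of the partial sums to the power $-b$ is a supermartingale. Markov's inequality bounds the failure probability by $\omega^b\le N^{-4}$.

For the second inequality, note that forces along $u^i$ do not change $J_i$. Given the past, $J_i(l)$ is distributed as the norm of a Brownian motion in $\mathbb R^{2b+4}$ that starts at norm $J_i(l-1)$ and runs for the time $V_i(l)-V_i(l-1)$. Moreover,

$$\Big(\partial_V+\tfrac12\Delta_x\Big)\frac{V^b}{|x|^{2b}}=\frac{bV^{b-1}}{|x|^{2b}}\Big(1-\frac{2V}{|x|^2}\Big)\le\frac bV.$$

Since $V_i(j)/V_i(k_2)\le N^{O(1)}$, it follows that $\mathbb E[V_i(j)^b/J_i(j)^{2b}]=O(\ln N)$. The failure probability is $O(\omega^{2b}\ln N)$. A union bound proves the claim.

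From now on we assume (14) and $\mathcal B$.

*(iv) Freshness does not fail.* Let $j<k\le k^*$, and let $g_{\Omega,r}$ be positive at both steps. As $|P|=b+1$, (11) provides $i\in P$ with $|G_i(k,j)|>\omega$. By (14),

$$\|u_k-u_j\|\ge\frac{|u_j^i\wedge u_k^i|}{|u_j^i|}\ge\frac{\omega^3\sqrt{V_i(j)}}{|u_j^i|}.\tag{15}$$

If $r=r_0$, this exceeds $2r$ by (12) and $|u_j^i|\le2\Theta$.

Suppose $r>r_0$. The open gate gives $\|w^\Omega(j)\|>Br|u_j^i|/R_i$. At each step $l$, the cells of $\Omega$ satisfy $\kappa^2\sum p_c^2=O(\sigma_l^2)$, and this sum vanishes unless $|u_l^i|\ge R_i/4$. So (13) gives $\|w^\Omega(j)\|=O(|I|\sqrt{V_i(j)}/R_i)$. The right side of (15) is therefore at least a constant times $\omega^3Br/|I|$. This exceeds $2r$, because $B\ge\omega^{-4}|I|$.

Thus $k^*$, if finite, is a step with $\|u_{k^*}\|>2\Theta$.

*(v) Growth.* Suppose that $k^*$ does not precede the last heavy part. For $k_2<k<k^*$ in $I$, relations (11), (12) and (14) with $j=k_2$ give $N^{-49}\le|u_k^i|\le2\Theta$. The *type* of step $k$ is the vector $(R_1,\dots,R_d)$ of powers of two with $R_i\le|u_k^i|<2R_i$. The number of possible types is $T=O(\ln^dN)$.

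In each heavy part other than the first three and the last, the steps of some type satisfy

$$\sum a_k^2\ge W:=\frac{A^2}{8Q|I|T}\ge\omega^{-22}.$$

By the pigeonhole principle, one type has this property in parts $I_1<I_2<\cdots$, at least $N^{\epsilon^2/3}$ in number and no two of them adjacent. Let $P$ index the $b+1$ largest radii of this type, and let $\Omega$ be the corresponding shell.

We show by induction, for $m\le100\log_2N$, that $r_m=2^mr_0$ is a level of $\Omega$ and that $g_{\Omega,r_m}=1$ at all steps of this type in $I_{m+1},I_{m+2},\dots$. This holds for $m=0$. Assume it for $m$.

Take steps $j\in I_{m+2}$ and $k\in I_{m+3}$ of this type. By (11), one of the $b+1$ smallest radii has an index $i$ with $|G_i(k,j)|>\omega$. This radius is at most $\min_PR_{i'}$. The steps in $I_{m+1}$ give $V_i(j)\ge\kappa^2r_m^2R_i^2W$. By (14),

$$4R_i^2\ge|u_j^i\wedge u_k^i|\ge\omega^3\kappa r_mR_i\sqrt W.$$

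Hence $2r_m\le\omega R_i$, and $r_{m+1}$ is a level of $\Omega$.

Next, each step of this type in $I_{m+1}$ lies within $r_m/2$ of a cell of $(\Omega,r_m)$, and that cell has $p_c=r_m$. These cells are distinct. From $I_{m+2}$ on, (13) gives

$$\|w^\Omega\|\ge\frac{\kappa r_m\sqrt W\,|I|}{4Q}.$$

By (10), the argument of $\chi$ in $g_{\Omega,r_{m+1}}$ at steps of this type is then at least a constant times

$$\frac{\kappa^2\omega^{11}}T\cdot\frac{A^2}{|I|+A}\ge\frac{\kappa^2\omega^{11}K}{2T}.$$

The right side tends to infinity, so the gate equals $1$. This completes the induction.

But $r_m$ exceeds every level once $2^m\ge N^{91}$. This contradiction proves the lemma. ∎

**Lemma 4.5:** For every fast admissible sequence, the iteration on $F$ satisfies $\mathbb E\,F(X_{N+1})\ge Y^2$.

*Proof.* Condition on a matching draw. The trajectory of Lemma 4.4 does not depend on $\Theta'$. So, with probability $1-o(1)$, the conclusion of that lemma holds and none of its values $\|u_l\|$ lies in $(\Theta',\Theta'+\Theta/N^2]$.

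Let $k$ be the first step with $\|u_k\|>\Theta'$. Before this step $z=0$ and $F_3$ has no effect. So the iteration on $F$ reaches the same point, with $\|u_k\|>\Theta'+\Theta/N^2$.

Let $k'\ge k$ be the first step with $a_{k'}\ge N^{-6}$. It lies in $I$, since the last heavy part is still to come. The gradients with respect to $u$ and $z$ are $O(\Theta)$. Hence $|z_{k'}|=O(\Theta N^{-4})$, and $u_{k'}$ lies within $O(\Theta N^{-4})$ of the continuation, beyond $u_k$, of the segment from $u_{k-1}$ to $u_k$. By convexity, the norm increases along that continuation.

It follows that $\partial_zF\le1-\Theta/(2N^2)$ at step $k'$. At every other step $\partial_zF\le1$. All weights $a_j\tau_l$ are nonnegative, so

$$z_{N+1}\ge a_{k'}\tau_{k'}\frac{\Theta}{2N^2}-S\ge N^{21}.$$

By Lemma 4.3, $F\ge0$ always and $F(X_{N+1})\ge N^{21}-1$ in this case. Thus $\mathbb E\,F(X_{N+1})\ge\frac12N^{-11}(N^{21}-1)\ge Y^2$. ∎

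### D. One function for all sequences

**Theorem 4.1:** Let $C\ge2$, $L>0$ and $\epsilon'>0$. For every sufficiently large $N$ there are a dimension $n$, a function $f$ satisfying (H 3.1) and (H 3.2), and a point $x_1\ne x^*$ such that every sequence satisfying (4) gives

$$\min_{k\le N+1}f(x_k)-f^*\ge LR^2N^{-3/2-\epsilon'}.$$

*Proof.* Take $\epsilon=\min(\epsilon'/13,1/100)$ and $L=5$. With $\theta_k=\alpha_k\beta_k/\alpha_{k-1}\in[0,C]$, the iteration reads

$$X_{k+1}=X_k-\alpha_k\nabla F(X_k)+\theta_k(X_k-X_{k-1}).$$

The parameters $(\alpha_k,\theta_k)$ range over a bounded set. By Lemma 4.3, $F(X_{N+1})$ is bounded and Lipschitz in these parameters, uniformly over all draws of $F$.

Choose a sufficiently fine finite net among the fast sequences. Apply Lemma 4.5 and the law of large numbers at each point of the net. This yields draws $F^{(1)},\dots,F^{(M)}$ whose average final value is at least $Y^2/2$ for every fast sequence. Put $\eta=1/(2S_0)$ and

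$$f(s,x^{(1)},\dots,x^{(M)})=\rho_\eta(|s|)+\frac1{MY^2}\sum_{m=1}^MF^{(m)}\big(\sqrt M\,Yx^{(m)}\big),\qquad x_1=(1,0,\dots,0).$$

This function is convex with a $5$-Lipschitz gradient, $f^*=0$ and $R^2=2$. For given coefficients, each block performs the iteration on its own function.

For a fast sequence, $f(x_{N+1})\ge1/2$. For a sequence with $S\le S_0$, induction gives $s_k\ge1-\eta S\ge1/2$ for all $k$, so $f(x_{N+1})\ge\eta/4$. In both cases

$$f(x_{N+1})\ge\frac1{32CKN^{3/2}}\ge LR^2N^{-3/2-13\epsilon}.$$

A sequence in which some $\beta_k$ vanish is a limit of admissible sequences with positive parameters, so it satisfies the same bound. Finally, any earlier iterate is a limit of final iterates, obtained by continuing with $\beta_k=0$ and arbitrarily small steps. ∎

Theorems 3.1 and 4.1 together prove (5).

## V. Conclusion

Under condition (4), the best worst-case exponent of the iteration (2)–(3) on smooth convex functions is $3/2$. Suitable coefficients improve on steepest descent by a factor of order $\sqrt N$. No formula for $\beta_k$, line search or randomization that respects (4) can close the remaining gap to Nesterov's rate.

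The test function depends on $N$ and has very large dimension, and we report no numerical experiments. We have not treated fixed dimension, negative parameters, steps longer than $\sqrt N/L$, or sequences that violate the product bound in (4). We do not know whether the exponent stays $3/2$ when the three conditions in (4) are removed.
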